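# On the restrictiveness of multivariate conditional value-at-risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multivariate conditional value-at-risk (CVaR) constraints were proposed as a less conservative substitute for multivariate second-order stochastic dominance (SSD) constraints. We ask how much less conservative they are near the benchmark. Our two indices are the negative logarithm of the feasible fraction of a small ball around the benchmark, and the number of random decision variables at which a second feasible decision appears. We consider $d$ criteria, $n$ equally likely scenarios, non-negative weights, and confidence levels that are multiples of $1/n$. Under SSD both indices grow at least logarithmically in $n$. Under CVaR constraints with smallest level $\alpha\le 1/2$, we show that their largest values over benchmarks in general position are of order $1/\alpha$ for two or three criteria, and of order $\min\{nd,\ d^2\alpha^{-1}\log(1/\alpha)\}$ for four or more. We also find their order, for every set of levels, when the benchmark is sampled from an elliptical density with regular tails. For a normal sample and a $q$-dimensional weight polytope, $q\ge1$, the order is $(\log(e/\alpha))^{q/2}$ for one CVaR constraint and $(\log n)^{1+q/2}$ for SSD.

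**Keywords:** multivariate risk-aversion; conditional value-at-risk; stochastic dominance; solid angle; statistical dimension; phase transition

---

## 1. Introduction

A common way to control risk under several criteria is to require that the outcome of a decision be preferable to a benchmark. Dentcheva and Ruszczyński (2009) impose second-order stochastic dominance (SSD) on all non-negative combinations of the criteria, and Homem-de-Mello and Mehrotra (2009) restrict the weights to a polyhedron. These requirements can leave very little room for optimization. Hu et al. (2011) needed a tolerance parameter to make their budget allocation model feasible, and relaxations of multivariate dominance remain an active subject (see, e.g., Light, 2026).

Noyan and Rudolf (2013) proposed to compare the *conditional value-at-risk* (CVaR) of the weighted outcomes at selected confidence levels only. They proved that such a constraint reduces to finitely many univariate ones, and they compared its feasible regions with those of SSD on an example with two scenarios. The size of their finite representation grows with the number of scenarios. In their experiments, however, the average number of cuts stayed between 4 and 5.2 as the number of scenarios went from 50 to 500.

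This raises a quantitative question: *how much room does a multivariate CVaR constraint leave around the benchmark, and does that room disappear as scenarios are added?* Near the benchmark the feasible outcomes form a cone. We write $e^{-\kappa}$ for its solid angle and $\delta$ for the statistical dimension of its dual. By known results on cones, $\delta$ is the expected number of independent constraints that bind when a slightly perturbed benchmark is moved back to feasibility. It is also the number of random decision variables at which the benchmark ceases to be the only feasible decision.

For one criterion the answer is classical. The SSD cone then consists of the walks that stay non-negative. Its solid angle is given by Sparre Andersen's formula (see Aurzada and Simon, 2015), and its intersections with random subspaces were determined by Kabluchko et al. (2017). Ciliberti et al. (2007) used the replica method to study a different univariate transition, at which CVaR minimization becomes unbounded. We are not aware of earlier estimates of either index for scalarized constraints with several criteria.

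Our results concern $d$ criteria, $n$ equally likely scenarios, non-negative weights, and levels that are multiples of $1/n$.

- We bound both indices independently of $n$ for every benchmark in general position. If $\alpha$ is the smallest level, the bound is of order $1/\alpha$ for $d\in\{2,3\}$ and $d^2\alpha^{-1}\log(e/\alpha)$ for $d\ge4$.
- We show that these bounds, together with the trivial bound of order $nd$, give the worst case up to absolute constants for all $n$, all $d\ge2$ and all $\alpha\le1/2$. Thus a logarithmic factor first appears with the fourth criterion, and for large $n$ the dependence on the number of criteria is quadratic.
- We determine both indices, up to constant factors and in probability, for samples from an elliptical density satisfying a tail regularity condition. The formula covers every set of levels and every weight polytope of positive dimension. Among Student, normal and uniform benchmarks, the heavier tails give the less restrictive constraints.

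Several ideas come from other fields. The change between three and four dimensions parallels the theory of $\varepsilon$-nets for halfspaces (Haussler and Welzl, 1987; Matoušek et al., 1990; Pach and Tardos, 2013). Our worst-case benchmarks are built from the rectangles of Pach and Tardos. The random walk used to analyze them is reminiscent of the Riesz products of Temlyakov (1995). The upper bounds combine chaining, a shift and positive correlation, which are standard tools for Gaussian lower tails (Li and Shao, 2004; Aurzada and Simon, 2015). The treatment of elliptical samples is in the spirit of the cap coverings of Bárány and Larman (1988).

Section 2 introduces the two indices. Section 3 settles the worst case, Section 4 treats sampled benchmarks, and Section 5 lists some open problems.

## 2. Basic concepts and fundamental results

We first describe the feasible outcomes near the benchmark, and then recall what the size of this set means for optimization. Larger outcomes are preferred throughout. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or of the entries of a matrix. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constants are absolute in Sections 2 and 3.

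### 2.1 The feasible cone

Consider $n\ge2$ equally likely scenarios. A $d$-dimensional random vector $\mathbf X$ is identified with the $n\times d$ matrix whose rows are its realizations $\mathbf x_1,\dots,\mathbf x_n$. At level $k/n$, CVaR (Rockafellar and Uryasev, 2000) is the mean of the $k$ worst realizations:

$$\mathrm{CVaR}_{k/n}(\mathbf c^T\mathbf X)=\frac1k\min_{|S|=k}\sum_{i\in S}\mathbf c^T\mathbf x_i. \tag{1}$$

Fix a benchmark $\mathbf Y$, a non-empty polytope $C$ contained in the unit simplex of $\mathbb R^d$, and a non-empty set of levels $\mathcal A\subset\{\frac1n,\dots,\frac nn\}$. The feasible outcomes are

$$F=\left\{\mathbf X\ :\ \mathrm{CVaR}_\alpha(\mathbf c^T\mathbf X)\ge \mathrm{CVaR}_\alpha(\mathbf c^T\mathbf Y)\ \text{ for all }\mathbf c\in C,\ \alpha\in\mathcal A\right\}. \tag{2}$$

If $\mathcal A$ contains all $n$ levels, (2) is the polyhedral linear SSD constraint (Noyan and Rudolf, 2013).

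**Definition 2.1** *A pair $(\mathbf c,S)$ with $\mathbf c\in C$, $S\subset[n]$ and $|S|/n\in\mathcal A$ is a* tail pair *if $\mathbf c^T\mathbf y_i\le\mathbf c^T\mathbf y_{i'}$ for all $i\in S$ and $i'\notin S$. We then call $S$ a* tail set. *The pair is* strict *if all of these inequalities are strict.*

Let $\mathbf 1_S$ denote the indicator vector of $S$, and define

$$T=\Big\{\mathbf D\in\mathbb R^{n\times d}\ :\ \sum_{i\in S}\mathbf c^T\mathbf d_i\ge0\ \text{ for all tail pairs }(\mathbf c,S)\Big\}.$$

The dual cone $N$ of $T$ is generated by the matrices $\mathbf 1_S\mathbf c^T$ of the tail pairs. Its elements have non-negative entries.

**Proposition 2.1** *The cone $T$ is polyhedral, $F\subset\mathbf Y+T$, and the sets $F$ and $\mathbf Y+T$ coincide in a neighborhood of $\mathbf Y$.*

*Proof.* The inclusion follows from (1). By the finite representation theorem of Noyan and Rudolf (2013), the polytope $C$ in (2) can be replaced by a finite subset $\hat C$ which does not depend on $\mathbf X$. Then (1) describes $F$ by finitely many linear inequalities. Those that are tight at $\mathbf Y$ correspond to the tail pairs with $\mathbf c\in\hat C$, and they define a polyhedral cone $T'\supset T$. Since $F$ coincides with $\mathbf Y+T'$ near $\mathbf Y$, the inclusion forces $T'=T$. □

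### 2.2 Two indices of restrictiveness

Let $\mathbf g$ be an $n\times d$ matrix with independent standard normal entries. We denote the Euclidean projection onto a cone by $\Pi$.

**Definition 2.2** *The* restrictiveness indices *of (2) are*

$$\kappa=-\log\mathbb P(\mathbf g\in T),\qquad \delta=\mathbb E\,\mathrm{dist}(\mathbf g,T)^2=\mathbb E\|\Pi_N\mathbf g\|^2.$$

By Proposition 2.1, exactly a fraction $e^{-\kappa}$ of the volume of a small ball around $\mathbf Y$ is feasible. The number $\delta$ is the *statistical dimension* of $N$. For comparison, $m$ inequalities with orthogonal normals give $\kappa=m\log2$ and $\delta=m/2$.

Let $B$ be the rank of the inequalities of $T$ that are tight at $\Pi_T\mathbf g$. For small $\epsilon>0$, the feasible outcome nearest to $\mathbf Y+\epsilon\mathbf g$ is $\mathbf Y+\epsilon\Pi_T\mathbf g$. By Carathéodory's theorem, at most $B$ univariate CVaR constraints suffice to determine this point. The next proposition specializes known results to our setting.

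**Proposition 2.2**

(i) *We have $\delta\le2\kappa$, $\ \mathbb EB=\delta$, and $\mathrm{Var}\,B\le2\delta$.*

(ii) *Let $G(\mathbf z)=\mathbf Y+z_1\mathbf g_1+\dots+z_r\mathbf g_r$, where $\mathbf g_1,\dots,\mathbf g_r$ are independent copies of $\mathbf g$ and $\mathbf z$ ranges over a neighborhood of $\mathbf 0\in\mathbb R^r$. Let $P_r$ be the probability that $G(\mathbf z)\in F$ for some $\mathbf z\ne\mathbf 0$. Then*

$$P_r\le\frac{2\delta}{(\delta-r)^2}\ \text{ if }r<\delta,\qquad P_r\ge1-\frac{2\delta}{(r-\delta)^2}\ \text{ if }r>\delta.$$

*Proof.* The law of $\mathbf g$ conditioned on $T$ has relative entropy $\kappa$. By the transportation inequality of Talagrand (1996), it can be coupled with $\mathbf g$ at mean squared distance at most $2\kappa$. Hence $\delta\le2\kappa$. The variable $B$ is the codimension of the face of $T$ that contains $\Pi_T\mathbf g$ in its relative interior. The claims on its mean and variance are Proposition 4.3 and Theorem 4.5 of McCoy and Tropp (2014).

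For $r>nd$ we have $P_r=1$. Otherwise, by Proposition 2.1, $P_r$ is the probability that a uniformly random $r$-dimensional subspace meets $T\setminus\{\mathbf 0\}$. Since $T$ is not a subspace, the conic Crofton formula and the interlacing inequalities of Amelunxen et al. (2014) give $\mathbb P(B<r)\le P_r\le\mathbb P(B\le r)$. Chebyshev's inequality completes the proof. □

**Remark 2.1** *Under SSD both indices diverge with $n$, whatever the benchmark. Fix $\mathbf c\in C$ and sort the scenarios by $\mathbf c^T\mathbf y_i$. The condition $\mathbf g\in T$ then requires a Gaussian random walk to stay non-negative for $n$ steps, so $e^{-\kappa}\le\binom{2n}n4^{-n}\le(\pi n)^{-1/2}$. Likewise, $N$ contains a copy of the cone $\{x_1\ge\dots\ge x_n\ge0\}$, so $\delta\ge\frac12\sum_{k=1}^n\frac1k$ (Amelunxen et al., 2014).*

## 3. Main theoretical results

In view of the inequality $\delta\le2\kappa$, it suffices to bound $\kappa$ from above and $\delta$ from below. We begin with a general estimate in each direction, and then apply them to determine the worst case.

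It is convenient to group the levels. The *scale* of a level $\alpha$ is $j=\max\{1,\lceil\log_2(1/\alpha)\rceil\}$. Let $J$ be the set of scales of the levels in $\mathcal A$, and put $s_j=n2^{-j}$. A tail set of scale $j$ has between $s_j$ and $2s_j$ elements. In particular, $2s_j\ge1$ for $j\in J$.

### 3.1 Two general estimates

The benchmark is in *general position* if any $d+1$ or fewer of its realizations are affinely independent.

**Observation 3.1** *If the benchmark is in general position, then for every tail set $S$ some affine function is negative at $\mathbf y_i$ for $i\in S$ and positive at the other realizations.*

Indeed, let $(\mathbf c,S)$ be a tail pair and $\eta=\max_{i\in S}\mathbf c^T\mathbf y_i$. The realizations on the hyperplane $\mathbf c^T\mathbf y=\eta$ are affinely independent. A small perturbation of the function $\mathbf c^T\mathbf y-\eta$ can therefore give them any prescribed signs. It follows that the tail sets have Vapnik–Chervonenkis dimension at most $d+1$.

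**Lemma 3.1** *Let the benchmark be in general position, and cover the tail sets by finitely many non-empty families $\mathcal S$ of tail sets. Suppose that all members of $\mathcal S$ are contained in $V_{\mathcal S}\subset[n]$ and have between $t_{\mathcal S}$ and $2t_{\mathcal S}$ elements. Then*

$$\kappa\lesssim d^2\sum_{\mathcal S}\frac{|V_{\mathcal S}|}{t_{\mathcal S}}\log\frac{e|V_{\mathcal S}|}{t_{\mathcal S}}.$$

*Proof.* Fix a family and drop the subscripts. By the packing bound of Haussler (1995), the vectors $\mathbf 1_S$, $S\in\mathcal S$, can be covered by $(4e^2|V|/\epsilon^2)^{d+1}$ balls of radius $\epsilon$, for $0<\epsilon\le2\sqrt t$. Their diameter is at most $2\sqrt t$. For a standard normal vector $\boldsymbol\gamma\in\mathbb R^n$, the entropy integral of Dudley (1967) gives

$$M:=\mathbb E\max_{S\in\mathcal S}|\boldsymbol\gamma^T\mathbf 1_S|\lesssim\sqrt t+\int_0^{2\sqrt t}\sqrt{d\log\frac{4e^2|V|}{\epsilon^2}}\,\mathrm d\epsilon\lesssim\sqrt{d\,t\log\frac{e|V|}t}.$$

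The set $K=\{\mathbf x:|\mathbf x^T\mathbf 1_S|\le2M\text{ for all }S\in\mathcal S\}$ is symmetric, and it has Gaussian measure at least $1/2$. Put $\mathbf h=(2M/t)\mathbf 1_V$. Every element of $K+\mathbf h$ has a non-negative sum over every $S\in\mathcal S$. By symmetry,

$$\mathbb P(\boldsymbol\gamma\in K+\mathbf h)=e^{-\|\mathbf h\|^2/2}\,\mathbb E\big[\cosh(\mathbf h^T\boldsymbol\gamma);\ \boldsymbol\gamma\in K\big]\ge\tfrac12e^{-2M^2|V|/t^2}.$$

Let $E_{\mathcal S}$ be the event that all $d$ columns of $\mathbf g$ have non-negative sums over all $S\in\mathcal S$. The columns are independent, so $-\log\mathbb P(E_{\mathcal S})\lesssim d^2(|V|/t)\log(e|V|/t)$.

The weights are non-negative, so the intersection of the events $E_{\mathcal S}$ implies $\mathbf g\in T$. These events are increasing in the independent entries of $\mathbf g$. By the inequality of Harris (1960), the probability of their intersection is at least the product of their probabilities. □

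**Lemma 3.2**

(i) *If $\mathbf v$ is a bounded random element of $N$ with $\mathbb E\langle\mathbf g,\mathbf v\rangle>0$, then $\delta\ge(\mathbb E\langle\mathbf g,\mathbf v\rangle)^2/\mathbb E\|\mathbf v\|^2$.*

(ii) *Let $\mu$ be a measure on the unit vectors of $N$ with finite total mass $|\mu|>0$, and let $\bar{\mathbf a}=\int\mathbf a\,\mu(\mathrm d\mathbf a)$. Then $\delta\ge|\mu|^2/(2\pi\|\bar{\mathbf a}\|^2)$.*

*Proof.* We have $\langle\mathbf g,\mathbf v\rangle\le\langle\Pi_N\mathbf g,\mathbf v\rangle$, so (i) follows from the Cauchy–Schwarz inequality. For (ii), take $\mathbf v=\int_{\langle\mathbf g,\mathbf a\rangle>0}\mathbf a\,\mu(\mathrm d\mathbf a)$. Then $\mathbb E\langle\mathbf g,\mathbf v\rangle=|\mu|/\sqrt{2\pi}$, and $\mathbf 0\le\mathbf v\le\bar{\mathbf a}$ entrywise. □

### 3.2 A bound independent of the number of scenarios

Define

$$\Psi(n,d,\alpha)=\begin{cases}1/\alpha & d\in\{2,3\}\\[2pt] \min\left\{nd,\ \dfrac{d^2}\alpha\log\dfrac e\alpha\right\} & d\ge4.\end{cases}$$

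**Theorem 3.1** *Let $d\ge2$ and $\alpha=\min\mathcal A$. For every benchmark in general position and every polytope $C$ in the unit simplex,*

$$\delta\le2\kappa\lesssim\Psi(n,d,\alpha).$$

*Proof.* Every $j\in J$ satisfies $2^j\le2/\alpha$. Apply Lemma 3.1 with one family for each scale, taking $V=[n]$ and $t=s_j$. This gives

$$\kappa\lesssim d^2\sum_{j\in J}2^j\log(e2^j)\lesssim\frac{d^2}\alpha\log\frac e\alpha.$$

We also have $\kappa\le nd\log2$, because $T$ contains the non-negative orthant. This settles the case $d\ge4$.

For $d\in\{2,3\}$ we use the shallow cutting lemma of Matoušek (1992). Given $n$ non-vertical hyperplanes in these dimensions and $k\in[n]$, it covers the points lying above at most $k$ of the hyperplanes by $O(n/k)$ possibly unbounded simplices. The interior of each simplex meets at most $k$ of the hyperplanes.

Apply this with $k=\lfloor2s_j\rfloor$ to the hyperplanes dual to $\mathbf y_1,\dots,\mathbf y_n$. By Observation 3.1, a tail set of scale $j$ is strictly cut off by a lower or an upper halfspace. The two cases are symmetric, so consider the first. The tail set then consists of the hyperplanes below some point, which can be chosen in the interior of one of the simplices. At most $k$ hyperplanes pass entirely below this interior, and at most $k$ cross it. Their indices form a set $V$ which contains the tail set, depends only on the simplex, and satisfies $|V|\le4s_j$.

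The tail sets of scale $j$ thus fall into $O(2^j)$ families, each contributing $O(1)$ in Lemma 3.1. Summing over $j\in J$ gives $\kappa\lesssim1/\alpha$. □

**Remark 3.1** *General position cannot be dropped. For a constant benchmark and a level $k/n\le1/2$, every $k$-element set is a tail set. Fix $\mathbf c\in C$ and $k$ disjoint pairs of scenarios. Let $S$ contain the member of each pair with the larger entry of $\mathbf g\mathbf c$. Lemma 3.2(i) with $\mathbf v=\mathbf 1_S\mathbf c^T$ gives $\delta\ge k/\pi$.*

### 3.3 Benchmarks attaining the bound

We prepare the construction with a random walk on dyadic rectangles. Fix $m\ge1$ and consider the grid $[2^m]^2$. For $t=0,\dots,m$, *layer* $t$ consists of the $2^m$ rectangles $I\times I'$ whose sides are dyadic intervals with $|I|=2^{m-t}$ and $|I'|=2^t$. Each layer partitions the grid.

For $t<m$, a rectangle in layer $t$ has two *successors*. They are obtained by replacing $I$ with one of its halves and $I'$ with its dyadic parent. A path of successors from layer $0$ to layer $m$ consists of exactly the rectangles that contain one point of the grid.

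Give the rectangles $R$ in layers $1,\dots,m$ independent standard normal labels $\gamma_R$. The walk starts at a uniformly chosen rectangle of layer $0$. At each step it moves to the successor with the larger label with probability $3/4$, and to the other successor otherwise. Let $\nu(R)$ be the probability, given the labels, that the walk visits $R$.

**Lemma 3.3** *For every $t\in[m]$, with sums taken over layer $t$,*

$$\mathbb E\sum_R\nu(R)\gamma_R=\frac1{2\sqrt\pi},\qquad \mathbb E\sum_R\nu(R)^2\le\frac53\,2^{-m}.$$

*Proof.* The position of the walk in layer $t-1$ is independent of the labels in layer $t$. The larger and the smaller of two labels have means $1/\sqrt\pi$ and $-1/\sqrt\pi$. This proves the first claim.

A rectangle $R=I\times I'$ has two predecessors $R'$ and $R''$. Their second sides are the two halves of $I'$, and they have the same two successors. Therefore

$$\nu(R)=\omega\,\big(\nu(R')+\nu(R'')\big),$$

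where $\omega$ equals $1/4$ or $3/4$ with equal probabilities and is determined by the labels of these successors. By induction, $\nu(R)$ depends only on the labels of rectangles whose second side is contained in $I'$. Hence $\omega$, $\nu(R')$ and $\nu(R'')$ are independent.

It follows that $\mathbb E\nu(R)=2^{-m}$. The second moment $x_t=4^m\,\mathbb E\nu(R)^2$ in layer $t$ satisfies $x_0=1$ and $x_t=\frac58(x_{t-1}+1)$, so $x_t\le5/3$. □

The walk therefore gains a constant in every layer while remaining spread out. This is what Lemma 3.2(i) requires.

**Theorem 3.2** *Let $d\ge2$, let $C$ be the unit simplex, and suppose that $\mathcal A$ contains a level $\alpha=k/n\le1/2$. Then there is a benchmark in general position with $\delta\gtrsim\Psi(n,d,\alpha)$.*

*Proof.* We use only finitely many tail pairs, all of them strict. They survive a small perturbation of the benchmark, so general position can be arranged at the end. Scenarios not needed in a construction receive very large values in the criteria that the construction uses, and zero in the others.

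For $d\in\{2,3\}$, place $k$ scenarios at $(5^x,5^{-x})$ for each $x=1,\dots,\lfloor n/k\rfloor$, with third coordinate zero if $d=3$. Weights proportional to $(5^{-x},5^x)$ make the $x$th group a strict tail set. The groups are disjoint, so $N$ contains $\lfloor n/k\rfloor$ orthogonal non-zero vectors. Hence $\delta\ge\frac12\lfloor1/\alpha\rfloor$.

Now let $d\ge4$, and put

$$m=\lfloor\log_2(1/\alpha)\rfloor,\qquad p=\max\{1,\lfloor d/8\rfloor\},\qquad L=\max\{1,d-4p\}.$$

Note that $p\asymp L\asymp d$.

*Step 1: the tail sets.* Take $p$ copies of the grid. Choose non-negative integers $b_{st}$, for $s\in[p]$ and $t\in[m]$, which sum to $k$ and differ by at most one. Attach $b_{st}$ scenarios to each rectangle in layer $t$ of copy $s$. This uses $k2^m\le n$ scenarios.

Each copy has four criteria of its own. A scenario attached to the rectangle $[a_1,a_2]\times[a_3,a_4]$ receives the values $(5^{a_1},5^{-a_2},5^{a_3},5^{-a_4})$ in the criteria of its copy, and zero elsewhere.

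Choose a point $(x,x')$ in each copy, and give the criteria of that copy the weights $(5^{-x},5^x,5^{-x'},5^{x'})$. A scenario has weighted outcome at most $4$ if its rectangle contains the chosen point, and at least $5$ otherwise. The scenarios of the first kind form a set $S$ with exactly $k$ elements. After normalizing the weights we obtain a strict tail pair $(\mathbf c_S,S)$. Let $\mathcal S$ be the family of all sets obtained in this way.

*Step 2: the weights.* Let $0<\epsilon<1$. We arrange that, for $L$ different criteria $l$, the pairs

$$\big((1-\epsilon)\mathbf e_l+\epsilon\mathbf c_S,\ S\big),\qquad S\in\mathcal S, \tag{3}$$

are strict tail pairs. If $d\ge5$, this already holds for the $d-4p$ unused criteria, in which the benchmark is zero. If $d=4$, let $A$ be the invertible matrix with columns $(1-\epsilon)\mathbf e_1+\epsilon\mathbf e_l$, $l\in[4]$, and replace each $\mathbf y_i$ by $(A^T)^{-1}\mathbf y_i$. This turns $(\mathbf c_S,S)$ into the strict tail pair $(A\mathbf c_S,S)$, which is (3) with $l=1$.

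*Step 3: a random element of $N$.* Fix one of the $L$ criteria $l$. Label a rectangle in layer $t$ of copy $s$ by $b_{st}^{-1/2}\sum_i g_{il}$, where the sum runs over its scenarios. If $b_{st}=0$, use an independent auxiliary label.

Run the walk of Lemma 3.3 in every copy. The scenarios of the visited rectangles form a set $S_l\in\mathcal S$. Let $\mathbf v_l\in\mathbb R^n$ be the conditional expectation of $\mathbf 1_{S_l}$ given the labels. Lemma 3.3 yields

$$\mathbb E\sum_ig_{il}(\mathbf v_l)_i=\frac1{2\sqrt\pi}\sum_{s,t}\sqrt{b_{st}},\qquad \mathbb E\|\mathbf v_l\|^2\le\frac53\,k2^{-m}. \tag{4}$$

Let $\mathbf v$ be the conditional expectation, given all labels, of

$$\sum_l\mathbf 1_{S_l}\big((1-\epsilon)\mathbf e_l+\epsilon\mathbf c_{S_l}\big)^T.$$

By (3) we have $\mathbf v\in N$. The walks do not depend on $\epsilon$, so $\mathbf v$ converges uniformly to $\sum_l\mathbf v_l\mathbf e_l^T$ as $\epsilon\to0$. For sufficiently small $\epsilon$, Lemma 3.2(i) and (4) give

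$$\delta\gtrsim\frac{L2^m}k\Big(\sum_{s,t}\sqrt{b_{st}}\Big)^2\ge\frac{L2^mk}{\max_{s,t}b_{st}}\ge\frac12L2^m\min\{k,pm\}.$$

The last step uses $\max b_{st}=\lceil k/(pm)\rceil$. Since $2^m\asymp1/\alpha$ and $m\asymp\log(e/\alpha)$, the right-hand side is of order $\Psi(n,d,\alpha)$. □

**Corollary 3.1** *Let $d\ge2$, let $C$ be the unit simplex, and let $\alpha=\min\mathcal A\le1/2$. The suprema of $\kappa$ and of $\delta$ over all benchmarks in general position are both of order $\Psi(n,d,\alpha)$.*

In particular, the order of the worst case depends only on the smallest level. Enforcing all higher levels as well does not change it.

## 4. Elliptical benchmarks

Benchmarks often arise by sampling, and such benchmarks can be far less restrictive than the worst case. In this section $\mathbf y_i=\mathbf m+A\boldsymbol\xi_i$, where $A$ is non-singular and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ are independent with a common rotation invariant density on $\mathbb R^d$. The sample is almost surely in general position. We assume that $C$ has dimension $q\ge1$. Constants may now depend on $d$, $C$ and the distribution, but not on $n$ or $\mathcal A$.

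### 4.1 Geometric preliminaries

Identify the linear span of $A^TC$ with $\mathbb R^{q+1}$, and let $\boldsymbol\zeta_i$ be the projection of $\boldsymbol\xi_i$ onto it. Let $\sigma$ be the uniform probability measure on its unit sphere. A weight $\mathbf c\in C$ corresponds to the direction $\mathbf u=-A^T\mathbf c/\|A^T\mathbf c\|$, and its tail sets consist of the scenarios with the largest values of $\mathbf u^T\boldsymbol\zeta_i$. These directions form a set $U$ with $\sigma(U)>0$.

Let $\boldsymbol\zeta$ be distributed as the $\boldsymbol\zeta_i$, and put $\rho=\|\boldsymbol\zeta\|$. For $j\ge1$ choose $R_j\ge0$ so that the halfspaces $H_j(\mathbf u)=\{\boldsymbol\zeta:\mathbf u^T\boldsymbol\zeta\ge R_j\}$ have probability $2^{-j}$. Define

$$w_j=2^j\,\mathbb P(\rho\ge R_j).$$

Thus $w_j\ge1$ compares the probability of lying in the tail for some direction with the probability of lying in the tail for a given direction. We also set $H_0(\mathbf u)=\mathbb R^{q+1}$ and $w_0=1$. By definition,

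$$w_j\le2^{j-h}w_h\qquad\text{for }0\le h\le j. \tag{5}$$

**Definition 4.1** *The distribution has* regular tails *if there is a constant $\lambda$ such that $w_h\le\lambda w_j$ for all $h\le j$.*

Let $\chi_j=\sigma\{\mathbf u:\boldsymbol\zeta\in H_j(\mathbf u)\}$. For $j\ge1$, put $\psi_j=\arccos(R_j/\rho)$ if $\rho\ge R_j$, and $\psi_j=0$ otherwise. A spherical cap of angular radius $\psi\in[0,\pi]$ has measure of order $\psi^q$, so

$$\chi_j\asymp\psi_j^q,\qquad \mathbb E\psi_j^q\asymp\mathbb E\chi_j=2^{-j}. \tag{6}$$

The next lemma controls the overlap of the tails in two independent random directions.

**Lemma 4.1** *If the distribution has regular tails, then for $0\le h\le j$,*

$$\mathbb E\chi_h\chi_j\lesssim(1+j-h)^q\,\frac{2^{-j}}{w_h}.$$

*Proof.* The case $h=0$ is immediate, so assume $h\ge1$. For $\ell\ge1$ let $\theta_\ell=\arccos(R_\ell/R_{\ell+1})$. We have $\psi_\ell\ge\theta_\ell$ on the event $\{\rho\ge R_{\ell+1}\}$, which has probability $2^{-\ell-1}w_{\ell+1}$. Hence (6) and regularity give $\theta_\ell^q\lesssim1/w_{\ell+1}\lesssim1/w_\ell$.

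Since $\arccos(ab)\le\arccos a+\arccos b$ for $a,b\in[0,1]$, we have

$$\psi_\ell\le\psi_{\ell+1}+\theta_\ell\,1\{\rho\ge R_\ell\}. \tag{7}$$

By (6), the bounded variables $\psi_\ell$ tend to zero in $\mathcal L^{2q}$. Iterating (7) and applying Minkowski's inequality, we obtain

$$\big(\mathbb E\psi_j^{2q}\big)^{\frac1{2q}}\le\sum_{\ell\ge j}\theta_\ell\big(2^{-\ell}w_\ell\big)^{\frac1{2q}}\lesssim\sum_{\ell\ge j}\Big(\frac{2^{-\ell}}{w_\ell}\Big)^{\frac1{2q}}\lesssim\Big(\frac{2^{-j}}{w_h}\Big)^{\frac1{2q}}.$$

Inequality (7) also gives $\psi_h^q\lesssim\psi_j^q+(j-h)^q/w_h$. Multiply by $\psi_j^q$, take expectations, and use (6). □

To pass from the distribution to the sample we need one elementary estimate. If $M$ is binomial and $s\ge1$, then

$$\mathbb P(M<s)\le e\,\mathbb Ee^{-M/s}\le\exp\Big(1-\frac{\mathbb EM}{2s}\Big). \tag{8}$$

### 4.2 A formula for arbitrary sets of levels

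The indices $\kappa$ and $\delta$ are now functions of the random sample. The following theorem shows that each scale $j$ met by $\mathcal A$ contributes $w_j$, however many levels of that scale are enforced.

**Theorem 4.1** *Let the benchmark be sampled from an elliptical density with regular tails, let $\dim C=q\ge1$, and put $\Lambda=\sum_{j\in J}w_j$. Then*

$$\mathbb E\kappa\lesssim\Lambda\qquad\text{and}\qquad\mathbb E(1/\delta)\lesssim1/\Lambda.$$

*Consequently $\mathbb E\kappa\asymp\mathbb E\delta\asymp\Lambda$. Moreover, for every $\eta\in(0,1)$, with probability at least $1-\eta$ we have $\eta\Lambda\lesssim\delta\le2\kappa\lesssim\Lambda/\eta$.*

*Proof.* The consequences follow from Proposition 2.2(i) and the inequalities of Jensen and Markov. We prove the two displayed bounds.

*Upper bound.* Fix $j\in J$ and a small constant $\epsilon\in(0,1)$. Cover the sphere by $O(w_j)$ caps of angular radius $\phi=\epsilon w_j^{-1/q}$. Consider one cap, with center $\mathbf u_0$. For $1\le h\le j$ define

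$$H_h^-=\{\boldsymbol\zeta:\angle(\boldsymbol\zeta,\mathbf u_0)\le\psi_h-\phi\},\qquad H_h^+=\{\boldsymbol\zeta:\rho\ge R_h,\ \angle(\boldsymbol\zeta,\mathbf u_0)\le\psi_h+\phi\},$$

and let $H_0^\pm=\mathbb R^{q+1}$. Then $H_h^-\subset H_h(\mathbf u)\subset H_h^+$ for every $\mathbf u$ in the cap.

Regularity gives $\phi^q\,\mathbb P(\rho\ge R_h)\le\lambda\epsilon^q2^{-h}$. On the event $\{\rho\ge R_h\}$ we use the inequalities

$$(\psi_h+\phi)^q\le2^q(\psi_h^q+\phi^q),\qquad [\psi_h-\phi]_+^q\ge2^{-q}\psi_h^q-\phi^q.$$

Together with (6), they show that $\mathbb P(H_h^+)\lesssim2^{-h}\lesssim\mathbb P(H_h^-)$ if $\epsilon$ is small enough.

Let $M_h^\pm$ be the number of sample points in $H_h^\pm$. Let $h^*$ be the largest $h\in\{0,\dots,j\}$ with $M_h^-\ge2s_j$; it exists because $n\ge2s_j$. Let $V$ be the union of the tail sets of scale $j$ with a direction in the cap. Each of these tail sets lies in $H_{h^*}(\mathbf u)$ for its direction $\mathbf u$, so $|V|\le M_{h^*}^+$.

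For $h<j$, the event $h^*=h$ implies $M_{h+1}^-<2s_j$. By (8), there is a constant $a>0$ with $\mathbb P(h^*=h)\lesssim\exp(-a2^{j-h})$ for all $h\le j$. We also have $\mathbb E(M_h^+)^4\lesssim s_h^4$, because $s_h\ge1/2$. The Cauchy–Schwarz inequality now gives

$$\mathbb E|V|^2\lesssim\sum_{h=0}^js_h^2\exp\big(-a2^{j-h}/2\big)\lesssim s_j^2.$$

Apply Lemma 3.1 with one family for each scale and cap, omitting empty families. Since $\log(ex)\le x$, each family contributes $O(1)$ in expectation. There are $O(\Lambda)$ families, so $\mathbb E\kappa\lesssim\Lambda$.

*Lower bound.* For each $j\in J$ select a level $k_j/n\in\mathcal A$ of scale $j$. Let $S_j(\mathbf u)$ consist of the $k_j$ scenarios with the largest values of $\mathbf u^T\boldsymbol\zeta_i$. If $\mathbf u\in U$ corresponds to the weight $\mathbf c$, then

$$\mathbf a_{j,\mathbf u}=\frac{\mathbf 1_{S_j(\mathbf u)}\mathbf c^T}{\sqrt{k_j}\,\|\mathbf c\|}$$

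is a unit vector of $N$. Apply Lemma 3.2(ii) to the measure that gives these vectors the weights $w_j\,\sigma(\mathrm d\mathbf u)$. Its total mass is $\sigma(U)\Lambda$, so it suffices to prove $\mathbb E\|\bar{\mathbf a}\|^2\lesssim\Lambda$.

Bound each row of $\bar{\mathbf a}$ by the triangle inequality, and enlarge $U$ to the whole sphere. Since the scenarios are exchangeable and $k_j\ge n2^{-j}$,

$$\mathbb E\|\bar{\mathbf a}\|^2\le\sum_{j,j'\in J}w_jw_{j'}2^{(j+j')/2}\,\mathbb P\big(1\in S_j(\mathbf u),\ 1\in S_{j'}(\mathbf u')\big), \tag{9}$$

where $\mathbf u$ and $\mathbf u'$ are independent uniform directions.

Given $\boldsymbol\zeta_1$ and $\mathbf u$, let $h$ be the largest index in $\{0,\dots,j\}$ with $\boldsymbol\zeta_1\in H_h(\mathbf u)$. If $h<j$ and $1\in S_j(\mathbf u)$, then fewer than $2s_j$ of the other $n-1\ge n/2$ points lie in $H_{h+1}(\mathbf u)$. By (8), the conditional probability of $1\in S_j(\mathbf u)$ is therefore at most $\exp(1-2^{j-h}/16)$. This bound is trivially true for $h=j$. Hence

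$$\mathbb P\big(1\in S_j(\mathbf u)\mid\boldsymbol\zeta_1,\mathbf u\big)^{1/2}\lesssim\sum_{h=0}^j\exp\big(-2^{j-h}/32\big)\,1\{\boldsymbol\zeta_1\in H_h(\mathbf u)\}.$$

Apply the Cauchy–Schwarz inequality in (9) conditionally on $(\boldsymbol\zeta_1,\mathbf u,\mathbf u')$, and then integrate over the two directions. We obtain

$$\mathbb E\|\bar{\mathbf a}\|^2\lesssim\mathbb E\Big(\sum_{h\ge0}\beta_hw_h2^{h/2}\chi_h\Big)^2,\qquad \beta_h=\sum_{j\in J,\ j\ge h}\frac{w_j}{w_h}\,2^{(j-h)/2}\exp\big(-2^{j-h}/32\big).$$

By (5) we have $\beta_h\lesssim1$. Changing the order of summation shows that $\sum_h\beta_hw_h\lesssim\Lambda$. Lemma 4.1 now yields

$$\mathbb E\|\bar{\mathbf a}\|^2\lesssim\sum_{h\le\ell}\beta_h\beta_\ell w_\ell\,(1+\ell-h)^q\,2^{-(\ell-h)/2}\lesssim\sum_\ell\beta_\ell w_\ell\lesssim\Lambda.\qquad\square$$

### 4.3 Comparing CVaR and SSD

**Corollary 4.1** *Let $\dim C=q\ge1$. The following non-degenerate distributions on $\mathbb R^d$ have regular tails, and $\Lambda$ has the stated orders.*

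| Distribution | CVaR at one level $\alpha$ | SSD |
|---|---|---|
| Multivariate Student | $1$ | $\log n$ |
| Multivariate normal | $(\log(e/\alpha))^{q/2}$ | $(\log n)^{1+q/2}$ |
| Uniform on a solid ellipsoid | $\alpha^{-q/(d+1)}$ | $n^{q/(d+1)}$ |

*Proof.* We compare $\mathbb P(\rho\ge R)$ with $\mathbb P(\mathbf u^T\boldsymbol\zeta\ge R)$.

For the Student distribution with $\tau$ degrees of freedom, both are of order $(1+R)^{-\tau}$. Hence $w_j\asymp1$.

For the standard normal distribution, their orders are $(1+R)^{q-1}e^{-R^2/2}$ and $(1+R)^{-1}e^{-R^2/2}$. Hence $w_j\asymp(1+R_j)^q\asymp j^{q/2}$.

For the unit ball, $\boldsymbol\zeta$ has density proportional to $(1-\rho^2)^{(d-q-1)/2}$. The two orders are $(1-R)^{(d-q+1)/2}$ and $(1-R)^{(d+1)/2}$. Hence $w_j\asymp2^{jq/(d+1)}$.

In each case $w_j$ is comparable to a non-decreasing sequence, which proves regularity. For one level $J$ is a singleton, and for SSD we have $J=\{1,\dots,\lceil\log_2n\rceil\}$. □

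The same three types of tails govern the number of vertices of a rotation invariant random polygon (Carnal, 1970). For a uniform benchmark, the single level $1/n$ already has the same order of restrictiveness as SSD. For normal and Student benchmarks, SSD exceeds it by a factor of order $\log n$.

**Example 4.1** *A budget is divided among $r+1$ activities, where $r\ge1$, and outcomes are linear in the allocation. The outcome vectors of the activities are independent across activities and scenarios, and normal with a common mean and identity covariance. The benchmark is the equal allocation, $d\ge2$ is fixed, and $C$ is the unit simplex.*

*In an orthonormal basis of the budget-preserving reallocations, this is the model of Proposition 2.2(ii), with $\mathbf g_1,\dots,\mathbf g_r$ independent of $\mathbf Y$. By Theorem 4.1, the probability that a second feasible allocation exists tends to $0$ if $r/\Lambda\to0$, and to $1$ if $r/\Lambda\to\infty$. Under SSD the critical number of activities is thus of order $(\log n)^{(d+1)/2}$. Under one CVaR constraint it is of order $(\log(e/\alpha))^{(d-1)/2}$, whatever the sample size.*

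## 5. Conclusion and future research

We have quantified how much a multivariate CVaR constraint relaxes SSD near the benchmark. For equally likely scenarios and a benchmark in general position, levels bounded away from zero keep the feasible fraction bounded away from zero as scenarios are added. Under SSD this fraction always tends to zero. We have found the worst case of both indices up to absolute constants when the smallest level is at most $1/2$, and their typical order for elliptical samples with regular tails.

Our indices are local, and they do not measure the loss in objective value caused by a constraint. The bound on $\delta$ limits the expected number of cuts that suffice in the projection problem of Section 2.2. It does not limit the number of iterations that a cut generation algorithm takes to find them, and such a bound would be of practical interest. Unequal scenario probabilities and non-elliptical samples are further natural directions.
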